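# On the stability of set optimization problems without compactness of the objective values

Claude

*Autonomous unpublished manuscript*

**Keywords:** *set optimization, Painlevé–Kuratowski convergence, cone upper semicontinuity, strict quasiconnectedness, Baire category*

## ABSTRACT

We study limits of solution sets of set optimization problems, ordered by the upper set less relation of a solid cone, when both the objective and the constraint set are perturbed. Day, Duong and Doanh proved external stability for continuous objectives with compact values. We show that compactness can be deleted for a strictly quasiconnected objective on a Baire constraint set, such as a closed subset of a Banach space. The values need only be closed and proper with respect to the cone. Continuity is taken in the cone sense of Berge, which agrees with the Hausdorff sense for compact values. Without quasiconnectedness, weakly efficient solutions are stable if the parts of the boundaries of the values that stay fixed on open sets are cone compact. This condition is also necessary if stability is required against one added alternative. Counterexamples show that Berge continuity, closedness and the Baire property cannot be omitted.

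## 1. INTRODUCTION

The data of an optimization model are seldom exact, so one needs to know whether solutions of approximating problems approach solutions of the original one. External stability means that every cluster point of perturbed solutions solves the original problem. Internal stability means that every original solution can be approximated in this way. In set optimization, where values are compared through the set relations of Kuroiwa (1998), the answers depend on the kind of sets allowed as values.

Gutiérrez et al. (2016) and Karuna and Lalitha (2019a) studied stability under perturbations of the constraint set. Karuna and Lalitha (2019b) used gamma convergence of the objectives. Han (2022) perturbed both data and replaced convexity by strict quasiconnectedness. The result closest to ours is Theorem 1 of Day et al. (2025), for the upper set less order. It assumes that the objective is Hausdorff cone continuous with compact values, that the objectives converge uniformly, and that the constraint sets converge in the Painlevé–Kuratowski sense. It concludes that weakly efficient solutions are externally stable, and that efficient solutions are too if the objective is strictly quasiconnected.

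Compactness serves to turn a strict inequality between two sets into an inequality with a uniform gap, which then survives perturbation. Recent work has replaced it by weaker forms of compactness. Durea and Florea (2024) introduced sequential compactness with respect to a cone. Han (2026) proved stability of approximate weak solutions for cone continuous objectives with values of this kind. These hypotheses are still imposed on every value, and they force every value to be cone bounded.

We prove that, for a strictly quasiconnected, cone upper semicontinuous objective with cone closed and proper values on a Baire set, no compactness or boundedness of the values has to be assumed (Theorem 1). A given dominating point may have no uniform gap, but a category argument finds another that does. Without quasiconnectedness, the same argument needs compactness only of the stationary part of the boundary, and Theorem 2 gives a converse. Theorem 3 deletes compactness for strictly quasiconnected objectives under the lower set less order, where no Baire assumption is needed. Theorem 4 gives full convergence of the solution sets for compact constraint sets under the domination property. We have not found these statements in the literature.

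## 2. RESEARCH METHODS

We combine the Baire category theorem with a classical observation: the part of an upper semicontinuous map that moves outward near a point is compact. This goes back to Choquet (1948); see also Dolecki and Lechicki (1982) and Cascales and Oncina (2003). Lemma 1 is a cone version of it. The function $h_A$ below is, up to sign, the scalarizing function of Gerth and Weidner (1990). The new step is Lemma 3(b).

## 3. RESULTS AND DISCUSSION

Let $\mathbb X$ and $\mathbb Y\ne\{0\}$ be real normed spaces. Let $C\subset\mathbb Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. We write $a\le b$ for $b-a\in C$. Constraint sets and values of maps are always nonempty. The upper set less relations are
$$A\preceq B\iff A\subset B-C,\qquad A\prec B\iff A\subset B-\operatorname{int}C.$$
We use two elementary facts:
$$p\in A-\operatorname{int}C\iff p+\delta e\in A-C\ \text{ for some }\delta>0,\tag{1}$$
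$$A-C\ne\mathbb Y,\quad \varepsilon>0,\quad A+\varepsilon e\preceq B\quad\Longrightarrow\quad A\prec B\ \text{ and }\ B\not\prec A.\tag{2}$$
Fact (1) holds because $A-\operatorname{int}C$ is open. In (2), $B\prec A$ would give $A+k\varepsilon e\preceq A$ for all $k\in\mathbb N$, and hence $A-C=\mathbb Y$.

We call a nonempty set $A$ *$C$-regular* if it is cone closed and cone proper, that is, $A-C$ is closed and differs from $\mathbb Y$. Compact sets are $C$-regular. The *front* of a $C$-regular set is
$$\operatorname{fr}A=\operatorname{bd}(A-C)=(A-C)\setminus(A-\operatorname{int}C).$$
For each $p\in\mathbb Y$, the set $\{s:p+se\in A-C\}$ is an interval $(-\infty,h_A(p)]$ with $h_A(p)$ finite. By (1), the point
$$\pi_A(p)=p+h_A(p)e$$
is the only point of $\operatorname{fr}A$ on the line $p+\mathbb Re$. We have $\pi_A(p)\ge p$ for $p\in A-C$. Since $\operatorname{fr}A\neq\emptyset$, no $C$-regular set satisfies $A\prec A$.

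For $X\subset\mathbb X$ and $F:X\rightrightarrows\mathbb Y$, consider the problem
$$\text{(SOP)}\qquad \min F(x),\quad x\in X.$$

**Definition 1.** A point $x\in X$ is *efficient* if $y\in X$ and $F(y)\preceq F(x)$ imply $F(x)\preceq F(y)$. It is *weakly efficient* if the same holds with $\prec$ in place of $\preceq$. The solution sets are denoted by $\operatorname{Eff}(F,X)$ and $\operatorname{WEff}(F,X)$.

We always have $\operatorname{Eff}\subset\operatorname{WEff}$. Indeed, if $x$ is efficient and $F(y)\prec F(x)$, then $F(x)\preceq F(y)\prec F(x)\preceq F(y)$.

**Definition 2.** A map $F:D\rightrightarrows\mathbb Y$ is, at $x\in D$:

(a) *$C$-usc* if, for every open $G\supset F(x)$, we have $F(z)\subset G-C$ for all $z\in D$ near $x$;

(b) *$C$-lsc* if, for all $a\in F(x)$ and $\delta>0$, we have $a-\delta e\in F(z)-C$ for all $z\in D$ near $x$;

(c) *H-$C$-usc* (respectively *H-$C$-lsc*) if, for every $\delta>0$, we have $F(z)\preceq F(x)+\delta e$ (respectively $F(x)\preceq F(z)+\delta e$) for all $z\in D$ near $x$.

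The map is *$C$-continuous* if (a) and (b) hold, and *H-$C$-continuous* if both parts of (c) hold.

These are the notions of Day et al. (2025), written with $e$ in place of neighborhoods of the origin. A $C$-usc map is H-$C$-usc, and an H-$C$-lsc map is $C$-lsc. The converses hold for compact values (Day et al., 2025, Proposition 2).

Apply (a) to $G=B-\operatorname{int}C$ and to $G=\mathbb Y\setminus(q+C)$. If $F$ is $C$-usc on $X$, it follows that
$$\{z\in X:F(z)\prec B\}\quad\text{and}\quad\{z\in X:q\notin F(z)-C\}\quad\text{are open in }X.\tag{3}$$

**Definition 3.** (Han, 2022; Day et al., 2025) The map $F$ is *$C$-strictly quasiconnected* on $X$ if the following holds. Whenever $u\ne v$ in $X$, $F(u)\preceq A$ and $F(v)\preceq A$, there is a continuous path $\gamma:[0,1]\to X$ from $u$ to $v$ with $F(\gamma(t))\prec A$ for $0<t<1$. If $X$ is convex and the segment can always be used, $F$ is *$C$-strictly quasiconvex*.

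**Definition 4.** A point $a$ is a *$C$-cluster point* of a sequence $(q_j)$ if, for every $\delta>0$, we have $q_j\le a+\delta e$ for infinitely many $j$. A set $S$, possibly empty, is *$C$-compact in $A$* if every sequence in $S$ has a $C$-cluster point in $A$. A set is *sequentially $C$-compact* if it is $C$-compact in itself.

The last notion is that of Durea and Florea (2024) for the cone $-C$; see Han (2026, Theorem 3.3). It holds for compact sets. Note that if $p_j\le q_j+\delta_je$ with $\delta_j\to0$, then every $C$-cluster point of $(q_j)$ is one of $(p_j)$.

**Definition 5.** Let $F$ have $C$-regular values. The *stationary front* of $F$ on $V\subset X$ is
$$S(V)=\bigcap_{x\in V}\operatorname{fr}F(x).$$
We say that $F$ satisfies **(S)** if, for every nonempty set $V$ open in $X$, the set $S(V)$ is $C$-compact in $F(y)$ for some $y\in V$.

Condition (S) holds when the values are sequentially $C$-compact. It also holds when all these stationary fronts are empty, however large the values are.

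We write $\operatorname{Li}X_n$ for the set of limits of sequences $x_n\in X_n$, and $\operatorname{Ls}X_n$ for the set of limits of sequences $x_k\in X_{n_k}$ with $n_1<n_2<\cdots$. Both sets are closed. The Painlevé–Kuratowski convergence $X_n\xrightarrow{K}X$ means that both equal $X$.

We write $F_n\xrightarrow{HC}F$ on $D$ if, for each $\delta>0$ and all large $n$,
$$F_n(z)\preceq F(z)+\delta e\quad\text{and}\quad F(z)\preceq F_n(z)+\delta e\qquad\text{for all }z\in D.$$
Our main theorem needs only a weaker convergence of gamma type. Notions of this kind are not new; compare Karuna and Lalitha (2019b).

**Definition 6.** We write $(F_n,X_n)\xrightarrow{\Gamma}(F,X)$ if the following hold.

(Γ1) If $n_1<n_2<\cdots$, $x_k\in X_{n_k}$ and $x_k\to x$, then $x\in X$. Moreover, for all $a\in F(x)$ and $\delta>0$, we have $a-\delta e\in F_{n_k}(x_k)-C$ for large $k$.

(Γ2) For each $y\in X$ there are $y_n\in X_n$ with $y_n\to y$ such that, for every $\delta>0$, we have $F_n(y_n)\preceq F(y)+\delta e$ for large $n$.

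**Lemma 1.** (a) Suppose that $q_j\notin A-C$ for all $j$, and that $(q_j)$ has no $C$-cluster point in $A$. Then there is an open set $G=G-C$ that contains $A$ and contains no $q_j$.

(b) Let $F$ be $C$-usc at $y$, let $z_j\to y$, and let $q_j\in(F(z_j)-C)\setminus(F(y)-C)$. Then $(q_j)$ has a $C$-cluster point in $F(y)$.

*Proof.* (a) Let $a\in A$. For some $\delta>0$, the inequality $q_j\le a+\delta e$ holds for only finitely many $j$. For each of these $j$ we have $q_j\not\le a$, and $C$ is closed. Hence there is $\delta_a>0$ with $q_j\not\le a+\delta_ae$ for all $j$. Take
$$G=\bigcup_{a\in A}(a+\delta_ae-\operatorname{int}C).$$

(b) Otherwise, take $G$ from (a) with $A=F(y)$. For large $j$, upper semicontinuity gives $F(z_j)-C\subset G$. Then $q_j\in G$, a contradiction. ∎

**Lemma 2.** Let $F$ and $F_n$ be defined on a set $D$ containing $X$ and all $X_n$. Suppose that $X_n\xrightarrow{K}X$, that $F_n\xrightarrow{HC}F$ on $D$, and that $F$ is $C$-lsc and H-$C$-usc at each point of $X$. Then $(F_n,X_n)\xrightarrow{\Gamma}(F,X)$. The inequality in (Γ2) holds along every sequence or subsequence in $D$ that tends to $y$.

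*Proof.* In (Γ1), $x\in\operatorname{Ls}X_n=X$, and for large $k$,
$$a-\delta e\in F(x_k)-C\subset F_{n_k}(x_k)+\delta e-C.$$
In (Γ2), a sequence $y_n\to y$ exists because $X=\operatorname{Li}X_n$. For any such sequence and large $n$,
$$F_n(y_n)\preceq F(y_n)+\delta e\preceq F(y)+2\delta e.$$
Since $\delta$ is arbitrary, both conditions follow. ∎

### External stability of the set optimization problem

Recall that $X$ is a *Baire space* if every countable intersection of dense open subsets of $X$ is dense. Complete metric spaces and open subsets of Baire spaces have this property.

Let $B$ and $B_n$ be nonempty subsets of $\mathbb Y$ such that
$$\text{for all }b\in B\text{ and }\delta>0,\qquad b-\delta e\in B_n-C\ \text{ for large }n.\tag{4}$$
We say that $A$ is *uniformly below* $(B_n)$ if, for some $\varepsilon>0$, we have $A+\varepsilon e\preceq B_n$ for all large $n$. Part (a) of the next lemma is the usual compactness argument; compare Han (2026, Lemma 2.3).

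**Lemma 3.** Assume (4).

(a) If $A$ is sequentially $C$-compact and $A\prec B$, then $A$ is uniformly below $(B_n)$.

(b) Let $X$ be a Baire space. Let $F$ be $C$-usc on $X$, have $C$-regular values and satisfy (S). If $V$ is open in $X$ and $F(y_0)\prec B$ for some $y_0\in V$, then $F(y)$ is uniformly below $(B_n)$ for some $y\in V$.

*Proof.* Put
$$Q_j=\{q\in\mathbb Y:\ q+e/j\notin B_n-C\ \text{ for some }n\ge j\}.$$
Then $Q_{j+1}\subset Q_j$ and $Q_j+C\subset Q_j$. A set that is not uniformly below $(B_n)$ meets every $Q_j$. We claim that
$$\text{no sequence with }q_j\in Q_j\text{ for all large }j\text{ has a }C\text{-cluster point in }B-\operatorname{int}C.\tag{5}$$
Suppose that $a$ is such a point. By (1), $a+3\delta e\le b$ for some $b\in B$ and $\delta>0$. By (4), there is $N$ with $a+2\delta e\in B_n-C$ for all $n\ge N$. Choose $j\ge\max\{N,1/\delta\}$ with $q_j\in Q_j$ and $q_j\le a+\delta e$. Then $q_j+e/j\in B_n-C$ for all $n\ge j$, contrary to $q_j\in Q_j$. This proves (5).

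(a) If the assertion fails, a sequence $q_j\in A\cap Q_j$ contradicts (5).

(b) By (3), the set $U=\{y\in V:F(y)\prec B\}$ is nonempty and open in $X$, so it is a Baire space. Suppose that the assertion fails. Then
$$F(y)\cap Q_j\ne\emptyset\qquad\text{for all }y\in U,\ j\in\mathbb N.\tag{6}$$
Let $O_j$ be the set of $y\in U$ for which there exist $z\in U$ and $q\in Q_j$ with
$$\|z-y\|<1/j,\qquad q\in(F(z)-C)\setminus(F(y)-C).$$
By (3), each $O_j$ is open.

We show that $O_j$ is dense in $U$. Otherwise, some nonempty open set $W\subset U$ of diameter less than $1/j$ misses $O_j$. This means that
$$Q_j\cap(F(y)-C)\ \text{ is the same set for all }y\in W.\tag{7}$$
Fix $u\in W$. For $i\ge j$, use (6) to choose $a_i\in F(u)\cap Q_i$, and put $p_i=\pi_{F(u)}(a_i)$. Since $p_i\ge a_i$, the ray $\{p_i+se:s\ge0\}$ lies in $Q_i\subset Q_j$. This ray meets $F(u)-C$ only at $p_i$. By (7), it meets $F(y)-C$ only at $p_i$ for every $y\in W$. Thus $p_i\in S(W)$ by (1).

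By (S), the sequence $(p_i)$ has a $C$-cluster point in $F(y)$ for some $y\in W$. Since $F(y)\subset B-\operatorname{int}C$, this contradicts (5). Hence $O_j$ is dense.

By the Baire property, there is $y\in\bigcap_jO_j$. So there are $z_j\to y$ and $q_j\in Q_j$ with $q_j\in(F(z_j)-C)\setminus(F(y)-C)$. By Lemma 1(b), $(q_j)$ has a $C$-cluster point in $F(y)\subset B-\operatorname{int}C$. This again contradicts (5). ∎

**Lemma 4.** Let $F$ be $C$-strictly quasiconnected on $X$, with $C$-regular values.

(a) If $X$ has more than one point, then $S(V)=\emptyset$ for every nonempty set $V$ open in $X$. In particular, (S) holds.

(b) The sets $\operatorname{WEff}(F,X)$ and $\operatorname{Eff}(F,X)$ both equal
$$M=\{x\in X:\ \text{no }v\in X\setminus\{x\}\text{ satisfies }F(v)\preceq F(x)\}.$$

*Proof.* (a) Definition 3 with $A=F(u)\cup F(v)$ shows that $X$ is path connected, so it has no isolated points. Take $u\ne v$ in $V$ and the corresponding path $\gamma$. For small $t>0$ we have $\gamma(t)\in V$. A point $p\in S(V)$ would satisfy
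$$p\in F(\gamma(t))-C\subset(F(u)-\operatorname{int}C)\cup(F(v)-\operatorname{int}C).$$
This is impossible, since $p$ lies on the fronts of both $F(u)$ and $F(v)$.

(b) Clearly $M\subset\operatorname{Eff}\subset\operatorname{WEff}$. If $x\notin M$, Definition 3 with $A=F(x)$ gives $w\in X$ with $F(w)\prec F(x)$. Weak efficiency of $x$ would then give $F(x)\prec F(x)$, which is impossible. ∎

We can now state the main result. Nothing is assumed about the perturbed problems except convergence.

**Theorem 1.** Let $(F_n,X_n)\xrightarrow{\Gamma}(F,X)$, and let $F$ have $C$-regular values on $X$. Assume one of the following:

(i) $X$ is a Baire space, $F$ is $C$-usc on $X$, and (S) holds;

(ii) the values of $F$ on $X$ are sequentially $C$-compact.

Then
$$\operatorname{Ls}\operatorname{WEff}(F_n,X_n)\subset\operatorname{WEff}(F,X).$$
Moreover, if $F$ is $C$-strictly quasiconnected on $X$, then (S) may be omitted from (i), and
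$$\operatorname{Ls}\operatorname{Eff}(F_n,X_n)\subset\operatorname{Ls}\operatorname{WEff}(F_n,X_n)\subset\operatorname{Eff}(F,X).\tag{8}$$

*Proof.* Let $x_k\in\operatorname{WEff}(F_{n_k},X_{n_k})$ and $x_k\to x_0$. By (Γ1), $x_0\in X$, and the sets $B=F(x_0)$ and $B_k=F_{n_k}(x_k)$ satisfy (4).

Suppose that $x_0\notin\operatorname{WEff}(F,X)$. Then $F(y_0)\prec B$ for some $y_0\in X$. Apply Lemma 3(b) with $V=X$ in case (i), and Lemma 3(a) in case (ii). We obtain $y\in X$ and $\varepsilon>0$ such that
$$F(y)+2\varepsilon e\preceq B_k\qquad\text{for large }k.$$
Take $(y_n)$ from (Γ2) for this $y$, and put $A_k=F_{n_k}(y_{n_k})$. For large $k$ we have $A_k\preceq F(y)+\varepsilon e$. Hence $A_k-C\ne\mathbb Y$ and $A_k+\varepsilon e\preceq B_k$. By (2), $A_k\prec B_k$ and $B_k\not\prec A_k$. This contradicts the weak efficiency of $x_k$ and proves the first assertion.

Now let $F$ be $C$-strictly quasiconnected. If $X$ is a single point, (8) follows from (Γ1). Otherwise, (S) holds by Lemma 4(a), and (8) follows from the first assertion and Lemma 4(b). ∎

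**Corollary 1.** Let $\mathbb X$ be a Banach space, and let $D$ contain $X$ and all $X_n$. Assume that

(i) $F:D\rightrightarrows\mathbb Y$ is $C$-continuous, with $C$-regular values, at the points of $X$;

(ii) $X_n\xrightarrow{K}X$ and $F_n\xrightarrow{HC}F$ on $D$;

(iii) $F$ is $C$-strictly quasiconnected on $X$.

Then (8) holds.

*Proof.* The set $X$ is closed, hence complete. Apply Lemma 2 and Theorem 1. ∎

**Corollary 2.** Let $X$ be a convex subset of any normed space, and let $(F_n,X_n)\xrightarrow{\Gamma}(F,X)$. If $F$ is $C$-usc and $C$-strictly quasiconvex on $X$, with $C$-regular values, then (8) holds.

*Proof.* In the proof of Theorem 1 we have $y_0\ne x_0$, because $F(x_0)\not\prec F(x_0)$. The segment $[y_0,x_0]$ is a Baire space, and the restriction of $F$ to it satisfies (S) by Lemma 4(a). Apply Lemma 3(b) to this restriction. The rest of the proof is unchanged. ∎

**Remark 1.** We read the hypotheses of Day et al. (2025, Theorem 1) as they are used in its proof: both halves of $X_n\xrightarrow{K}X$ hold, and continuity is relative to the common domain. That theorem then follows from Lemma 2 and case (ii) of Theorem 1. Case (ii) is a routine extension, included to cover arbitrary $X$. The improvement is case (i). For compact values, $C$-continuity and H-$C$-continuity coincide. Thus Corollary 1 is the second part of their theorem, in Banach decision spaces, with compactness replaced by closedness and properness.

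**Example 1.** Let $X$ be the closed unit ball of a Hilbert space, and let $\|w\|=1$. Take $\mathbb Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, and
$$F(x)=\{(s,-s)+\|x\|e:\ s\ge0,\ s(1-\|x\|)\le1\}\cup\{(-5,5)+\|x-w\|e\}.$$
The values are $C$-regular. The first piece increases strictly for $\prec$ with $\|x\|$, and it is largest on the unit sphere. From this one checks that $F$ is $C$-continuous, and strict convexity of the squared norm shows that $F$ is $C$-strictly quasiconvex.

The relation $F(x)\preceq F(x')$ holds exactly when $\|x\|\le\|x'\|$ and $\|x-w\|\le\|x'-w\|$. Hence $\operatorname{Eff}(F,X)=[0,w]$. Corollary 1 applies with $D=X$. Yet on the whole sphere, including the efficient point $w$, the values are not bounded above and $F$ is not H-$C$-lsc. Results that require compact or cone compact values do not apply.

When $\mathbb Y$ is separable, the mechanism behind Theorem 1 can be made explicit. The hypotheses produce compactness at most points, although Example 1 shows that they do not produce it everywhere.

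**Proposition 1.** Let $\mathbb Y$ be separable, and let $X$ be a Baire space with more than one point. Let $F$ be $C$-usc and $C$-strictly quasiconnected on $X$, with $C$-regular values. Then $F(y)$ is sequentially $C$-compact for all $y$ outside a meager subset of $X$.

*Proof.* Let $P\subset\mathbb Y$ be countable and dense, and put $\varphi_p(z)=h_{F(z)}(p)$. By (3), the sets $\{\varphi_p<c\}$ are open. For $p\in P$ and $m\in\mathbb N$, put
$$M_{p,m}=\{y\in X:\ \varphi_p(z)\le\varphi_p(y)\text{ whenever }z\in X,\ \|z-y\|<1/m\}.$$
Suppose that $M_{p,m}$ is dense in a nonempty open set $W$, which we may take of diameter less than $1/m$. Every point of $M_{p,m}\cap W$ maximizes $\varphi_p$ on $W$; call the maximum $c$. The open set $W\cap\{\varphi_p<c\}$ misses $M_{p,m}$, so it is empty. Thus $p+ce\in S(W)$, contrary to Lemma 4(a). Hence each $M_{p,m}$ is nowhere dense.

Let $y$ belong to none of these sets, and let $a_j\in F(y)$. Choose $p_j\in P$ with $a_j-e/j\le p_j\le a_j$. Then choose $z_j\in X$ with
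$$\|z_j-y\|<1/j,\qquad \varphi_{p_j}(z_j)>\varphi_{p_j}(y)\ge0.$$
The point $q_j=\pi_{F(z_j)}(p_j)$ lies in $(F(z_j)-C)\setminus(F(y)-C)$, and $a_j\le q_j+e/j$. By Lemma 1(b), $(a_j)$ has a $C$-cluster point in $F(y)$. ∎

We do not know whether Proposition 1 holds for nonseparable $\mathbb Y$. Theorem 1 does not depend on it.

We next show that (S) is the exact condition in the following sense. Restrict the problem to a region, and add one alternative with an arbitrary value. For a nonempty set $V$ open in $X$ and a $C$-regular set $B$, define in $\mathbb X\times\mathbb R$
$$x_*=(0,1),\qquad X^V=(\operatorname{cl}V\times\{0\})\cup\{x_*\},$$
$$F^B(x,0)=F(x),\qquad F^B(x_*)=B.$$

**Theorem 2.** Let $X$ be closed and a Baire space. Let $F$ be $C$-continuous on $X$, with $C$-regular values. The following are equivalent.

(a) $F$ satisfies (S).

(b) For all $V$, $B$ and all $(F_n,X_n)\xrightarrow{\Gamma}(F^B,X^V)$, if $x_*\in\operatorname{Ls}\operatorname{WEff}(F_n,X_n)$, then $x_*\in\operatorname{WEff}(F^B,X^V)$.

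(c) For all $V$ and $B$, if $x_*\in\operatorname{Eff}(F^{B-e/n},X^V)$ for every $n$, then $x_*\in\operatorname{WEff}(F^B,X^V)$.

*Proof.* (a)⇒(b). Suppose that $x_*$ is not weakly efficient. Since $B\not\prec B$, we have $F(y_0)\prec B$ for some $y_0\in\operatorname{cl}V$. By (3), we may take $y_0\in V$. Now repeat the proof of Theorem 1 with $x_0=x_*$, applying Lemma 3(b) to $F$ and $V$.

(b)⇒(c). By Lemma 2, $(F^{B-e/n},X^V)\xrightarrow{\Gamma}(F^B,X^V)$.

(c)⇒(a). Suppose that (S) fails for $V$, and fix $y\in V$. Some sequence $(p_j)$ in $S(V)$ has no $C$-cluster point in $F(y)$. The same is true of $q_j=p_j+e/j$, and $q_j\notin F(y)-C$. Take $G$ from Lemma 1(a) with $A=F(y)$, and put $B=\operatorname{cl}G$. Then $B-C=B$, and $F(y)\prec B$ by (1).

The open set $q_j+\operatorname{int}C$ misses $G$, because $G=G-C$ and $q_j\notin G$. Therefore
$$p_j+2e/j\notin B\qquad\text{for all }j.\tag{9}$$
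In particular, $B$ is $C$-regular. Since $F(y)\prec B$ and $B\not\prec B$, the point $x_*$ is not weakly efficient for $(F^B,X^V)$.

On the other hand, (3) gives $p_j\in F(x)-C$ for all $x\in\operatorname{cl}V$. For $j\ge2n$, (9) gives $p_j\notin B-e/n$. Thus no $x\in\operatorname{cl}V$ satisfies $F(x)\preceq B-e/n$. So $x_*$ is efficient for every $(F^{B-e/n},X^V)$, and (c) fails. ∎

Theorem 2 concerns this family of extended problems. It does not say that (S) is necessary for the stability of one fixed problem.

**Example 2.** We test the hypotheses of Theorem 1(i) with $\mathbb Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Let $X$ be closed, let $g_k:X\to[0,1/(2k)]$ be $1$-Lipschitz functions, and put
$$F(x)=\{(k,-k)+g_k(x)e:\ k\in\mathbb N\}.$$
The values are $C$-regular, and $F$ is H-$C$-continuous. Points with different indices $k$ are incomparable. Hence $F(x)\preceq F(x')$ means $g_k(x)\le g_k(x')$ for all $k$, and $F(x)\prec F(x')$ means that all these inequalities are strict. The map $F$ is $C$-usc at $x$ if the following holds:

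(L) on some fixed neighborhood of $x$, we have $g_k\le g_k(x)$ for all large $k$.

Given $x_0\in X$, define $F_n$ by replacing the single function $g_n$ with $\min\{\|x-x_0\|,1\}/(2n)$. Then $F_n\xrightarrow{HC}F$ on $X$. Moreover $x_0\in\operatorname{Eff}(F_n,X)$, since $x_0$ is the only minimizer of the new function. So external stability fails whenever $\operatorname{WEff}(F,X)\ne X$.

(a) *$C$-usc cannot be replaced by H-$C$-usc.* Take $X=[0,1]$ and $g_k(x)=x/(2k)$. Then $F$ is $C$-strictly quasiconvex, and $\operatorname{WEff}(F,X)=\{0\}$.

(b) *Condition (S) cannot be omitted from the first assertion.* Take $X=[0,1]$ and $g_k(x)=\max\{0,x-1+1/(2k)\}$. Condition (L) holds everywhere, so $F$ is $C$-continuous. However, $F(0)\prec F(1)$, so $1$ is not weakly efficient.

(c) *The Baire property cannot be omitted.* Let $X=\mathbb X$ be the space of finitely supported sequences with the $\ell_1$ norm. Put
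$$r_m(x)=\sum_{i>m}|x_i|,\qquad g_k(x)=\sum_{m\ge1}2^{-m}\max\{0,\,1/(2k)-r_m(x)\}.$$
For a given $x$, only finitely many $r_m(x)$ are positive. The corresponding terms vanish on a fixed neighborhood of $x$ for all large $k$. The other terms are maximal at $x$. Thus (L) holds, and $F$ is $C$-continuous.

Let $u,v$ be supported in $\{1,\dots,M\}$, and let $w$ be the $(M+1)$-st unit vector. For $0<t\le1$ we have $g_k(u+tw)<g_k(u)$, because the term with $m=M$ decreases and no term increases. The same holds for $v$. Each $g_k$ is constant on the segment $[u+w,v+w]$. The polygonal path through $u,\ u+w,\ v+w,\ v$ therefore shows that $F$ is $C$-strictly quasiconnected. Since $F(u+w)\prec F(u)$ for every $u$, we have $\operatorname{WEff}(F,X)=\emptyset$.

**Example 3.** Closedness of $F(x)-C$ is also needed. Take $\mathbb Y=\mathbb R$, $C=\mathbb R_+$ and $X=[0,1]$. Put $F(x)=(-\infty,0)$ for $x<1$ and $F(1)=\{0\}$. This map is $C$-continuous and $C$-strictly quasiconvex. Its efficient and weakly efficient sets both equal $[0,1)$, so even the constant sequence violates (8).

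Example 2(c) has no counterpart for the lower set less relations
$$A\preceq_lB\iff B\subset A+C,\qquad A\prec_lB\iff B\subset A+\operatorname{int}C.$$
These are equivalent to $-B\preceq-A$ and $-B\prec-A$, respectively. A superscript $l$ refers to Definition 1 with these relations. The hypotheses on $-F$ below are the customary cone hypotheses on $F$ for the lower order.

**Theorem 3.** Let $\mathbb X$ be any normed space, and let $D$ contain $X$ and all $X_n$. Assume that

(i) $-F:D\rightrightarrows\mathbb Y$ is $C$-continuous, with $C$-regular values, at the points of $X$;

(ii) $X_n\xrightarrow{K}X$ and $-F_n\xrightarrow{HC}-F$ on $D$;

(iii) $F$ satisfies Definition 3 on $X$ with $\preceq_l$ and $\prec_l$.

Then $\operatorname{Ls}\operatorname{WEff}^l(F_n,X_n)\subset\operatorname{Eff}^l(F,X)$.

*Proof.* Put $E=-F$ and $E_n=-F_n$. Let $x_k\in\operatorname{WEff}^l(F_{n_k},X_{n_k})$ tend to $x_0$. Then $x_0\in X$. Suppose that $x_0\notin\operatorname{Eff}^l(F,X)$, so that $F(v)\preceq_lF(x_0)$ for some $v\ne x_0$ in $X$. By (iii) with $A=F(x_0)$, there are $z_j\to x_0$ in $X$ with $E(x_0)\prec E(z_j)$.

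We first show that $E(x_0)$ is sequentially $C$-compact. Let $a_j\in E(x_0)$, and put $p_j=\pi_{E(x_0)}(a_j)$. Since $p_j\in E(z_j)-\operatorname{int}C$, there is $\delta_j>0$ with
$$q_j=p_j+\delta_je\in(E(z_j)-C)\setminus(E(x_0)-C).$$
By Lemma 1(b), $(q_j)$ has a $C$-cluster point in $E(x_0)$. So does $(a_j)$, because $a_j\le q_j$.

Choose $y_n\in X_n$ with $y_n\to z_1$. Put $A_k=E_{n_k}(x_k)$ and $B_k=E_{n_k}(y_{n_k})$. By Lemma 2, the sets $B=E(z_1)$ and $B_k$ satisfy (4). Lemma 3(a) gives $\varepsilon>0$ with $E(x_0)+2\varepsilon e\preceq B_k$ for large $k$. Lemma 2 also gives $A_k\preceq E(x_0)+\varepsilon e$ for large $k$.

By (2), $A_k\prec B_k$ and $B_k\not\prec A_k$. In other words, $F_{n_k}(y_{n_k})\prec_lF_{n_k}(x_k)$ holds and the reverse relation fails. This contradicts the choice of $x_k$. ∎

### Internal stability of the set optimization problem

We return to the upper order and write $\operatorname{ex}(A,B)=\sup_{a\in A}d(a,B)$. Hausdorff convergence of $A_n$ to $A$ means that $\operatorname{ex}(A_n,A)\to0$ and $\operatorname{ex}(A,A_n)\to0$.

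**Definition 7.** (Day et al., 2025) The problem $(F_n,X_n)$ has the *domination property* if, for each $x\in X_n$, some $z\in\operatorname{Eff}(F_n,X_n)$ satisfies $F_n(z)\preceq F_n(x)$.

The internal half of the next proof follows Theorem 2 of Day et al. (2025), which does not need compact values. Theorem 1 supplies the external half under the same assumptions.

**Theorem 4.** Assume that

(i) $F$ is $C$-usc and $C$-strictly quasiconnected on $X$, with $C$-regular values;

(ii) $X$ is compact and $\operatorname{ex}(X_n,X)\to0$;

(iii) $(F_n,X_n)\xrightarrow{\Gamma}(F,X)$;

(iv) each $(F_n,X_n)$ has the domination property.

Then $\operatorname{Eff}(F,X)$ is nonempty and compact. Both $\operatorname{Eff}(F_n,X_n)$ and $\operatorname{WEff}(F_n,X_n)$ converge to it in the Painlevé–Kuratowski and Hausdorff senses.

*Proof.* By (ii), $X$ is a Baire space, so (8) holds. Also by (ii), every sequence $x_k\in X_{n_k}$ has a subsequence converging to a point of $X$. The sets $\operatorname{Eff}(F_n,X_n)$ are nonempty by (iv), so (8) gives $\operatorname{Eff}(F,X)\ne\emptyset$.

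Let $x_0\in\operatorname{Eff}(F,X)$, and take $y_n\to x_0$ from (Γ2). Choose $z_n\in\operatorname{Eff}(F_n,X_n)$ with $F_n(z_n)\preceq F_n(y_n)$. Let $z$ be the limit of a subsequence of $(z_n)$. For $a\in F(z)$ and $\delta>0$, far enough along that subsequence,
$$a-\delta e\in F_n(z_n)-C\subset F_n(y_n)-C\subset F(x_0)+\delta e-C.$$
Since $F(x_0)-C$ is closed, $F(z)\preceq F(x_0)$. Lemma 4(b) gives $z=x_0$. Hence $z_n\to x_0$, and
$$\operatorname{Eff}(F,X)\subset\operatorname{Li}\operatorname{Eff}(F_n,X_n).$$
Together with (8), this proves both Painlevé–Kuratowski convergences. The limit is a closed subset of $X$, so it is compact.

The subsequence property and (8) give $\operatorname{ex}(\operatorname{WEff}(F_n,X_n),\operatorname{Eff}(F,X))\to0$. The $1$-Lipschitz functions $d(\cdot,\operatorname{Eff}(F_n,X_n))$ tend to zero pointwise on the compact set $\operatorname{Eff}(F,X)$, hence uniformly on it. Since $\operatorname{Eff}(F_n,X_n)\subset\operatorname{WEff}(F_n,X_n)$, both Hausdorff convergences follow. ∎

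## 4. CONCLUSION

For a cone upper semicontinuous, strictly quasiconnected objective with cone closed and proper values on a Baire constraint set, external stability holds without any compactness assumption on the values. Without quasiconnectedness, compactness of the stationary fronts suffices for weakly efficient solutions. For cone continuous objectives, this condition characterizes stability against an added alternative. The Baire assumption is unnecessary for strictly quasiconvex objectives and for the lower order in Theorem 3, but it cannot be dropped in general. With a compact constraint set and the assumptions of Theorem 4, the perturbed solution sets converge to the whole efficient set.
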